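# A Parameter-free Potential for Online Learning with Mistakes and Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic online classification with a Don't Know option in the nonrealizable case. Some hypothesis in a class of size $N$ errs at most $l$ times, and the learner may err $l+r$ times. The potential-based algorithm of Zhang and Chaudhuri needs to know $l$, and its abstention bound is of order $(l+r+1)N^{1/(r+1)}$.

We show that when $r+1=o(l)$ and $l=o(N)$, the minimax number of abstentions over classes of size $N$ is
$$(1+o(1))\,\frac{r+1}{r^{r/(r+1)}}\;N^{\frac1{r+1}}\,l^{\frac r{r+1}}\qquad(0^0=1).$$
An algorithm whose only parameter is $r$ attains this value, including the leading constant, without knowing $l$. It works for any label set. Provided that abstaining reveals the label, it needs only right-or-wrong feedback on its predictions.

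## 1 Introduction

A classifier that can hand difficult cases to a human can avoid errors, but every referral has a cost. In the online model of [LLWS11, SZB10], the learner must respect a hard budget of $k$ mistakes while abstaining as rarely as it can. When the best hypothesis itself makes $l$ mistakes, the relevant resource is the excess budget $r=k-l$.

Zhang and Chaudhuri [ZC16b] give a tractable algorithm for this setting. Their main theorem converts an admissible potential $\Phi$ into the abstention bound
$$T_0=\min\Big\{T:\tbinom{T+1}{\le k+1}>\Phi_{0,T+1}(\emptyset)\Big\}.$$
For $N$ hypotheses, their binomial potential has $\Phi_{0,T}(\emptyset)=N\binom T{\le l}$, which yields $O((k+1)N^{1/(r+1)})$ abstentions. They give no matching lower bound. They also ask for parameter-free potentials, and for an extension to multiclass prediction with bandit feedback.

We make two contributions. The first is a new potential and algorithm. Given only $r$, the algorithm never makes more than $r$ mistakes beyond the best hypothesis. For $r+1=o(l)$ and $l=o(N)$, its abstention bound improves on $T_0$ by a factor of order $l^{1/(r+1)}$. For instance, at $r=0$ the bound drops from about $lN$ to $(1+o(1))N$. At $r=1$ it drops from about $l\sqrt N$ to $(2+o(1))\sqrt{lN}$.

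The second is a lower bound with the same leading constant. It holds even for deterministic learners that know $l$ and see every label of a binary problem. So in this regime, neither ignorance of $l$ nor the weaker feedback costs anything to first order. We also show that $T_0$ is asymptotically tight for large $r$ as a bound on mistakes plus abstentions, and we improve the exponent of $l$ for classes of fixed Littlestone dimension.

**Related Work.** The KWIK model [LLWS11] allows no mistakes. [SZB10] introduces the mistake budget and treats finite classes in the realizable case. [ZC16a] characterizes the realizable trade-off by the Extended Littlestone's Dimension. Under a closely related noise assumption, it also gives upper bounds and shows that $k\ge l$ can be necessary for finitely many abstentions. These papers and [ZC16b] are the closest to ours.

Other work uses different objectives or data models. [NZ20] studies the expected regret of randomized learners that pay a fixed price for each abstention. [GKCS21] competes with abstaining classifiers when feedback arrives only on abstentions. [GHMS23, Mon26] consider i.i.d. streams with adversarial injections.

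Several of our tools are classical. Geometric weights come from [LW94], and abstaining when the minority is large comes from [SZB10]. Our tuning follows the ideas of self-confident learning rates [ACG02] and following the leader [KV05]. The lower bounds build on the egg-dropping view of [SZB10], the use of covering codes in [CFHW96], and Turán's partition construction (see [Sid95]).

## 2 Algorithm

### 2.1 Setting

In round $t$ the learner receives $x_t\in\mathcal X$ and outputs a label or $\perp$. After $\perp$ it sees the true label $y_t$. After a prediction it learns whether it was right. The label set is arbitrary unless stated otherwise; with two labels this is full feedback.

Let $M$ and $A$ be the numbers of mistakes and abstentions so far, and let $e_h$ be the number of errors so far of $h\in\mathcal H$. A round is *nontrivial* if it is a mistake or an abstention. A learner has a *$(k,T)$-SZB bound* if $M\le k$ and $A\le T$ on every sequence satisfying the following assumption. We call such sequences *legal*.

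**Assumption 1 ($l$-Mistake).** Some $h\in\mathcal H$ has $e_h\le l$ throughout.

We write $N=|\mathcal H|$, $k=l+r$ with $r\ge0$ an integer, and $\rho=\max(r,1)$. Let $A^*(N,l,r)$ be the least $T$ such that every class of $N$ binary hypotheses has a deterministic learner with a $(k,T)$-SZB bound. That learner may depend on $l$.

### 2.2 Algorithmic Framework

Each hypothesis carries an integer *slack* $s_h$, initially $r$, and has weight $\lambda^{-s_h}$. The algorithm predicts a label only when the hypotheses opposing it weigh less than $1$ in total. In particular, any hypothesis with zero slack has a veto.

The base $\lambda$ is chosen by minimizing the potential
$$G(\lambda)=m\lambda+\sum_{h\in\mathcal H}\varphi_{s_h}(\lambda),\qquad \varphi_s(\lambda)=\sum_{j=\rho}^{s-1}\lambda^{-j}-\sum_{j=s}^{\rho-1}\lambda^{-j}.$$
Here $m$ is a slightly inflated mistake counter, and empty sums are zero.

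**Algorithm 1** (Self-tuned Weighted Veto)

Input: $r$. Initialize $s_h\leftarrow r$ for all $h$, and $m\leftarrow816\rho$. In each round $t$:

1. Let $\lambda_t$ minimize $G$ over $[1,\infty)$. For each label $y$, let $D_y=\{h:h(x_t)\ne y\}$.
2. If some $y$ has $\sum_{h\in D_y}\lambda_t^{-s_h}<1$, predict such a $y$. Otherwise predict $\perp$.
3. After an abstention, increase $s_h$ by one for all $h\in D_{y_t}$.
4. After a wrong prediction $y$, decrease $s_h$ by one for all $h\in D_y$. Then set $m\leftarrow m+1+\varepsilon(m)$, where $\varepsilon(m)=(102\rho/m)^{1/3}\le\frac12$.

Correct predictions change nothing. The function $G$ is convex in the variable $\lambda^{-\rho}$. A round therefore consists of a weighted vote and a one-dimensional convex minimization, which we take to be exact.

**Lemma 1.** *For any choice of the numbers $\lambda_t\ge1$, we always have $M\le e_h+r$ for every $h$.*

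*Proof.* A set of weight less than $1$ contains no hypothesis with zero slack, so slacks stay nonnegative. It thus suffices to maintain $s_h\le r+e_h-M$. On an abstention, a slack rises only if $e_h$ does. On a mistake, each hypothesis either shares the error or loses one unit of slack. ∎

### 2.3 Properties of the Potential

We have $\varphi_{s+1}-\varphi_s=\lambda^{-s}$, and $\varphi_s\le\lambda^{1-\rho}/(\lambda-1)$ for $\lambda>1$. The first identity shows that an abstention raises $G(\lambda_t)$ by at least $1$, and that a mistake does not lower it. The key property is that almost the same holds after $\lambda$ is optimized again.

**Lemma 2.** *Let $g=\min_{\lambda\ge1}G(\lambda)$. An abstention raises $g$ by at least $1-\varepsilon(m)$. A mistake does not lower $g$.*

The algorithm can therefore compete with the best base in hindsight. The resulting bound is expressed through
$$F_r(N,n)=\inf_{\lambda>1}\Big\{\frac{N\lambda^{1-r}}{\lambda-1}+\lambda n\Big\}.$$
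For example, $F_0(N,n)=(\sqrt N+\sqrt n)^2$ and $F_1(N,n)=n+2\sqrt{Nn}$. Taking $\lambda=2\max\{1,(N/n)^{1/(r+1)}\}$ gives
$$F_r(N,n)\le4\max\big\{n,\;N^{\frac1{r+1}}n^{\frac r{r+1}}\big\}.\tag{1}$$

### 2.4 Performance Guarantees

Lemma 2 and the theorems below are proved in the appendices.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every finite class, every $r\ge0$ and every sequence. At all times Algorithm 1 has $M\le\min_he_h+r$, and*
$$A\le\big(1+C(\rho/n)^{1/5}\big)\,F_r(N,n)\qquad\text{for every }n\ge\max(M,\rho).$$
*Under Assumption 1 one may take $n=l+r+1$.*

**Finite Classes.** Put $C_r=(r+1)r^{-r/(r+1)}$, with $C_0=1$.

**Theorem 2.** *Consider any sequence of parameters with $(r+1)/l\to0$.*

1. *If $N/l\to\infty$, then $A^*(N,l,r)=(1+o(1))\,C_r\,N^{\frac1{r+1}}l^{\frac r{r+1}}$.*
2. *If $2\le N=o((r+1)l)$, then $A^*(N,l,r)=(1+o(1))\,l$.*

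*In both cases Algorithm 1, which is not given $l$, has a $(k,(1+o(1))A^*)$-SZB bound.*

To compare with [ZC16b], let $R(z)=\binom z{\le k+1}/\binom z{\le l}$. With the binomial potential, $T_0$ is the least $T$ with $R(T+1)>N$. For $z,j\ge l$ we have $\binom z{\le j+1}/\binom z{\le j}\le\frac{z+1}{l+1}$. Hence
$$T_0+2>(l+1)N^{\frac1{r+1}}.\tag{2}$$
In case 1, $T_0$ therefore exceeds the optimum by a factor of at least $(1-o(1))\,l^{1/(r+1)}/C_r$. This factor is unbounded when $r=o(\log l)$. For large $r$, on the other hand, $T_0$ is asymptotically tight as a count of nontrivial rounds.

**Theorem 3.** *Let $N\ge3$, $k\ge2$ and $r/\ln(k\ln N)\to\infty$, and let $T_0$ be given by the binomial potential. There is a class of $N$ binary hypotheses on which every deterministic learner with at most $k$ mistakes under Assumption 1 can be forced to have $(1-o(1))T_0-o(k)$ nontrivial rounds.*

**Infinite Classes.** The veto rule also works with general potentials, and it needs admissibility only on realizable samples. Consider binary labels. Suppose that $\Phi_{c,T}\ge0$, that $\Phi_{c,T}(S)\ge1$ for every $\mathcal H$-realizable sample $S$ of size $c$, and that for $c<T$,
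$$\Phi_{c,T}(S)\ge\Phi_{c+1,T}(S\cup\{(x,-1)\})+\Phi_{c+1,T}(S\cup\{(x,+1)\}).$$

**Theorem 4.** *If $T\ge k+F_r(\Phi_{0,T+1}(\emptyset),k)$, then some deterministic learner has at most $k$ mistakes and at most $T$ nontrivial rounds under Assumption 1.*

If $\mathcal H$ has Littlestone dimension $d$, take $\Phi_{c,T}(S)=\binom{T-c}{\le \operatorname{Ldim}(\mathcal H[S])}$, where $\mathcal H[S]$ is the version space and the value is $0$ when it is empty. The splitting inequality follows from Pascal's rule, because one of the two labels lowers the dimension. Now $\Phi_{0,T+1}(\emptyset)\le(T+2)^d$, and (1) gives the following.

**Corollary 1.** *Fix $r\ge d\ge1$. For known $l\to\infty$, every binary class of Littlestone dimension $d$ has a learner with an $\big(l+r,\,O(l^{r/(r+1-d)})\big)$-SZB bound.*

The corresponding binomial potential in [ZC16b] starts at $\binom T{\le d}\binom T{\le l}$. By the argument for (2), it gives $T_0=\Omega(l^{(r+1)/(r+1-d)})$. We do not claim that Corollary 1 is optimal.

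## 3 Conclusions and Future Work

We have determined the minimax number of abstentions to first order when $r+1=o(l)$ and $l=o(N)$, and shown that it can be reached without knowing $l$. Our results leave the following questions open.

1. What is the leading constant when $l,r\ge1$ are fixed and $N\to\infty$? What is it when $r$ is fixed and $N=\Theta(l)$?
2. Does ignorance of $l$ change the leading constant when $r=\Omega(l)$?
3. Is there a sharp, parameter-free version of Corollary 1?

## References

[ACG02] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *JCSS*, 64(1), 2002.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[CFHW96] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25(1), 1996.

[GHMS23] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. In *NeurIPS*, 2023.

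[GKCS21] A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama. Online selective classification with limited feedback. In *NeurIPS*, 2021.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71(3), 2005.

[LLWS11] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 82(3), 2011.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 108(2), 1994.

[Mon26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.

[NZ20] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. In *COLT*, 2020.

[Sid95] A. Sidorenko. What we know and what we do not know about Turán numbers. *Graphs Combin.*, 11, 1995.

[SZB10] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

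[ZC16a] C. Zhang and K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *COLT*, 2016.

[ZC16b] C. Zhang and K. Chaudhuri. A potential-based framework for online learning with mistakes and abstentions. 2016.

## A Proofs of the Upper Bounds

### A.1 Two Scalar Inequalities

For integers $j\ge-1$ and $s\ge0$, define
$$b_j(u)=e^{ju}-1-\frac j\rho(e^{\rho u}-1),\qquad Q_s(u)=m\,b_{-1}(u)+\sum_{j=\rho}^{s-1}b_j(u).$$
By Bernoulli's inequality for $(e^{\rho u})^{j/\rho}$, we have $b_j\ge0$ when $j=-1$ or $j\ge\rho$, and $b_j\le0$ when $0\le j<\rho$. In particular $Q_s\ge0$. Note also that $b_j'(u)=j(e^{ju}-e^{\rho u})$.

**Lemma 3.** *Let $0<\varepsilon\le\frac12$ and $m=102\rho/\varepsilon^3$. For all real $u$:*

*(i) $Q_s(u)+e^{su}\ge1-\varepsilon$ for $s\ge0$;*

*(ii) $Q_s(u)+(1+\varepsilon)e^{-u}-e^{(s-1)u}\ge0$ for $s\ge1$.*

*Proof.* We first show that
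$$\kappa_s:=\rho m+\sum_{j=\rho}^{s-1}j(j-\rho)\ \ge\ \frac{2s^2}{\varepsilon}.\tag{3}$$
Let $q=\max(s-1-\rho,0)$. The sum in (3) is at least $q^3/3$, and $s\le q+2\rho$. The maximum of $4q^2/\varepsilon-q^3/3$ over $q\ge0$ is $256/(3\varepsilon^3)$. Therefore
$$\frac{2s^2}\varepsilon\le\frac{4q^2+16\rho^2}{\varepsilon}\le\frac{q^3}3+\frac{86}{\varepsilon^3}+\frac{16\rho^2}\varepsilon\le\kappa_s.$$

(i) The claim is clear for $u\ge0$, so write $u=-v$ with $v>0$. If $s<\rho$, then $Q_s=Q_\rho$ and $e^{-sv}\ge e^{-\rho v}$. We may therefore assume $s\ge\rho$.

Put $\eta=\varepsilon/s$ and $\psi(v)=Q_s(-v)+e^{-sv}$. For $v\le\eta$ we have $\psi(v)\ge e^{-\varepsilon}\ge1-\varepsilon$. Moreover,
$$e^{\rho v}\psi'(v)=m(e^{(\rho+1)v}-1)+\sum_{j=\rho}^{s-1}j(1-e^{-(j-\rho)v})-se^{-(s-\rho)v}$$
is nondecreasing in $v$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, its value at $\eta$ is at least $\eta\kappa_s/2-s$, which is nonnegative by (3). So $\psi$ is nondecreasing beyond $\eta$.

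(ii) Now let $\psi(u)$ be the left side of (ii), and put $\eta=\ln(1+\varepsilon)/s\ge3\varepsilon/(4s)$. For $u\le\eta$ we have $(1+\varepsilon)e^{-u}\ge e^{(s-1)u}$, so $\psi(u)\ge0$. Next,
$$e^{-\rho u}\psi'(u)=m(1-e^{-(\rho+1)u})+\sum_{j=\rho}^{s-1}j(e^{(j-\rho)u}-1)-(1+\varepsilon)e^{-(\rho+1)u}-(s-1)e^{(s-1-\rho)u}.$$
This expression is nondecreasing. If $s-1\le\rho$, each term is. Otherwise the last term and the summand $j=s-1$ add up to a constant, and the remaining terms are nondecreasing.

Finally, $e^{\rho\eta}-e^{-\eta}\ge\rho\eta$, and $e^{j\eta}-e^{\rho\eta}\ge(j-\rho)\eta$ for $j\ge\rho$. By (3),
$$\psi'(\eta)\ge\eta\kappa_s-se^{(s-1)\eta}\ge\tfrac32s-(1+\varepsilon)s\ge0.$$
So $\psi$ is nondecreasing beyond $\eta$. ∎

### A.2 Proof of Lemma 2

All quantities refer to the state before the update, and $\varepsilon=\varepsilon(m)$. Write $G(\lambda)=m\lambda+\sum_{j\ge0}f_j\lambda^{-j}$. The coefficients are $f_j=|\{h:s_h>j\}|$ for $j\ge\rho$, and $f_j=-|\{h:s_h\le j\}|$ for $j<\rho$. Thus $f_jb_j\ge0$ for every $j\ge0$.

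Take any $\lambda=\lambda_te^{-u}\ge1$. Expanding gives the identity
$$G(\lambda)-g=m\lambda_tb_{-1}(u)+\sum_jf_j\lambda_t^{-j}b_j(u)-\lambda_tG'(\lambda_t)\frac{e^{\rho u}-1}\rho.$$
The last term, with its sign, is nonnegative. Indeed, either $G'(\lambda_t)=0$, or else $\lambda_t=1$, $G'(1)\ge0$ and $u\le0$.

Let $D$ be the set whose slacks are updated, and let $\omega_h=\lambda_t^{-s_h}$. Each $h\in D$ is counted in $f_j$ for $\rho\le j<s_h$, and $\lambda_t^{-j}\ge\lambda_t\omega_h$ for these $j$. Hence, whenever $0\le p_h\le\omega_h$ and $\sum_{h\in D}p_h\le1$,
$$G(\lambda)\ge g+\lambda_t\sum_{h\in D}p_hQ_{s_h}(u).\tag{4}$$

On an abstention, $\sum_{h\in D}\omega_h\ge1$, so we can choose the $p_h$ to sum to $1$. By (4), $\lambda_t\ge1$ and Lemma 3(i), the new potential at $\lambda$ is
$$G(\lambda)+\sum_{h\in D}\omega_he^{s_hu}\ \ge\ g+\sum_{h\in D}p_h\big(Q_{s_h}(u)+e^{s_hu}\big)\ \ge\ g+1-\varepsilon.$$

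On a mistake, $\sum_{h\in D}\omega_h<1$ and all slacks in $D$ are positive. The new potential at $\lambda$ is $G(\lambda)+(1+\varepsilon)\lambda-\sum_{h\in D}\lambda^{1-s_h}$. By (4) with $p_h=\omega_h$ and Lemma 3(ii), it is at least
$$g+\lambda_t\sum_{h\in D}\omega_h\big(Q_{s_h}(u)+(1+\varepsilon)e^{-u}-e^{(s_h-1)u}\big)\ \ge\ g.\qquad∎$$

### A.3 Proof of Theorem 1

Lemma 1 gives the mistake bound. The function $F_r(N,n)$ is nondecreasing in $n$, and $F_r=F_\rho+(\rho-r)N$. For $c\ge1\ge\theta>0$ we have
$$F_r(N,cn)\le cF_r(N,n),\qquad F_\rho(N,\theta n)\le\sqrt\theta\,F_\rho(N,n).\tag{5}$$
The first inequality is immediate. The second follows on replacing $\lambda$ by $\lambda/\sqrt\theta$.

Let $Z$ be the number of hypotheses with zero slack. Since $\varphi_0+1\le0$, we always have $g+Z\le F_\rho(N,m)$. Initially $g\ge-(\rho-r)N$ and $g+Z\ge0$.

Call an abstention *forced* if the updated set contains $z\ge1$ hypotheses with zero slack. A forced abstention raises $G$ pointwise by at least $z$. It therefore raises $g$ by at least $1$ and does not lower $g+Z$. By Lemma 2, an unforced abstention raises both $g$ and $g+Z$ by at least $1-\varepsilon(m)\ge\frac12$, and a mistake lowers neither.

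Fix $\delta\in(0,\frac12]$ and let $m_\delta=102\rho/\delta^3$. By the bound on $g+Z$, at most $2F_\rho(N,m_\delta)$ unforced abstentions occur while $m<m_\delta$. Each of these raises $g$ by at least $\frac12$, and every other abstention raises $g$ by at least $1-\delta$. The total increase of $g$ is at most $F_r(N,m)$, and $m\le m_\delta+2+(1+\delta)M$. Consequently
$$(1-\delta)A\le F_r\big(N,\,m_\delta+2+(1+\delta)M\big)+F_\rho(N,m_\delta).\tag{6}$$

If $(\rho/n)^{1/5}\le\frac1{11}$, take $\delta=(\rho/n)^{1/5}$. Then $m_\delta=102\delta^2n\le n$, and $m_\delta+2+(1+\delta)M\le(1+11\delta)n$. Now (5) and (6) give $(1-\delta)A\le(1+22\delta)F_r(N,n)$.

Otherwise take $\delta=\frac12$. Then (5) and (6) bound $A$ by an absolute constant times $F_r(N,n)$, which suffices for large $C$. ∎

### A.4 Proof of Theorem 4

Let $\Phi_0=\Phi_{0,T+1}(\emptyset)$. Fix $\lambda>1$ with $k+\Phi_0\lambda^{1-r}/(\lambda-1)+\lambda k<T+1$.

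In the spirit of [BPS09, ZC16b], we replace hypotheses by the realizable labelings $S$ of the $c$ nontrivial instances seen so far. Each labeling has a slack $s$ and a weight $\Phi_{c,T+1}(S)\lambda^{-s}$. The empty labeling has slack $r$.

Given $x_t$, extend each labeling in all realizable ways, keeping its slack. An extension votes for its last label. Apply the prediction rule and slack updates of Algorithm 1 with these weights, and undo the extension if the prediction is correct.

A labeling with zero slack has weight at least $1$. So the proof of Lemma 1, applied to the labeling induced by the best hypothesis, gives $M\le k$.

Let $W\ge0$ be the total weight multiplied by $\lambda/(\lambda-1)$. Extending does not increase $W$. An abstention lowers it by at least $1$, and a mistake raises it by less than $\lambda$. Hence $A\le\Phi_0\lambda^{1-r}/(\lambda-1)+\lambda M$ as long as $c\le T+1$. By the choice of $\lambda$, the count $c=A+M$ never reaches $T+1$. ∎

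## B Proofs of the Lower Bounds

We use the class of coordinate functions on $\mathcal X=\{-1,+1\}^N$, so the adversary chooses all predictions of the hypotheses. It always answers $+1$ if the learner predicts $-1$, and answers $-1$ otherwise. Every round is then nontrivial, and every label $+1$ is a mistake. A legal play of $n$ rounds therefore forces at least $n-k$ abstentions.

### B.1 Nested Groups

Fix a learner with a finite SZB bound and mistake budget $k$. Let $w$ count the labels $+1$. One reserved hypothesis always predicts $-1$, so the play is legal while $w\le l$.

To *play a group* $E\subseteq\mathcal H$ means to let exactly the members of $E$ predict $+1$. Put $\sigma_h=r+e_h-w$. Playing $E$ leaves $\sigma_h$ unchanged outside $E$. Inside $E$, it lowers $\sigma_h$ by one if the label is $+1$, and raises it by one otherwise.

While $w\le l$, no $\sigma_h$ can reach $-1$. If one did, the adversary could play the empty group until $w=k+1$, or forever. This continuation is legal, since $e_h=w-r-1\le l$. It would force $k+1$ mistakes or infinitely many abstentions.

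A *phase* with integer parameter $\lambda\ge1$ keeps a stack of groups, initially empty. A group of rank $s$ consists of $\lambda^s$ hypotheses with $\sigma_h=s$. Each round proceeds as follows.

1. If the stack is empty, push a group of rank $r$ made of *fresh* hypotheses, meaning unreserved ones that have never been played.
2. Pop the top group, of rank $s$ say, and play it.
3. If the label is $+1$, then $s\ge1$ by the previous paragraph. Split the group into $\lambda$ groups of rank $s-1$ and push them. If the label is $-1$, discard the group.

The top group always has the least rank in the stack. Between rounds, the stack thus holds at most $\lambda$ groups of each rank $0,\dots,r-1$, and none of rank $r$. If a phase has used $i$ fresh groups and produced $j$ labels $+1$, its number of rounds is
$$i+\lambda j-|\text{stack}|\ \ge\ i+\lambda(j-r).\tag{7}$$

**Lemma 4.** *Let $\Lambda=(N/l)^{1/(r+1)}$. If $(r+1)/l\to0$ and $\Lambda\to\infty$, then $A^*\ge(1-o(1))\Lambda l$. If in addition $r\ge1$ is fixed, then $A^*\ge(1-o(1))C_r\Lambda l$.*

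*Proof.* Since $k=o(\Lambda l)$, it suffices to count rounds.

For the first claim, run one phase with $\lambda=\lfloor\Lambda\rfloor$ until $w=l$ or the fresh hypotheses run out. By (7), its length is at least
$$\min\big\{\lambda(l-r),\ \lfloor(N-1)/\lambda^r\rfloor\big\}\ge(1-o(1))\Lambda l.$$

For the second claim, the adversary changes $\lambda$ between short phases. Fix $\delta\in(0,\frac14)$ and take $l\ge r^2/\delta^3$. At the start of a phase, let $a$ be the number of fresh hypotheses, let $b=l-w$, and put
$$\xi=(ra/b)^{\frac1{r+1}},\qquad \Psi=C_r\,a^{\frac1{r+1}}b^{\frac r{r+1}}.$$
Then $a/\xi^r=\xi b/r=\Psi/(r+1)$.

Stop if $\xi<1/\delta$ or $b<\delta l$. Otherwise run a phase with $\lambda=\lfloor\xi\rfloor$. Let $\alpha$ and $\beta$ be the fractions by which $a$ and $b$ have decreased during the phase. End the phase as soon as $\max(\alpha,\beta)\ge\delta$, and discard its stack.

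One round adds at most $\xi^r/a=r/(\xi b)\le\delta$ to $\alpha$, and at most $1/b\le\delta$ to $\beta$. Hence $\alpha,\beta\le2\delta$. In particular, the fresh hypotheses do not run out, and $w$ stays below $l$. At the end of the phase, put
$$\Delta=\Psi\,\frac{\alpha+r\beta}{r+1}=\frac{\alpha a}{\xi^r}+\xi\beta b\ \ge\ \frac{\delta\xi b}r.$$
Since $b\ge r^2/\delta^2$, we have $\lambda r\le\delta\Delta$. Also $(1-\delta)\xi\le\lambda\le\xi$. By (7), the phase lasts at least $(1-2\delta)\Delta$ rounds. Meanwhile $\Psi$ drops by
$$\Psi\Big(1-(1-\alpha)^{\frac1{r+1}}(1-\beta)^{\frac r{r+1}}\Big)\le\Psi\,\frac{-\ln(1-\alpha)-r\ln(1-\beta)}{r+1}\le\frac\Delta{1-2\delta}.$$
So the total number of rounds is at least $(1-2\delta)^2$ times the total drop in $\Psi$.

The process stops, because $a+b$ decreases in each phase. The initial value is $\Psi_0=(1-o(1))C_r\Lambda l$. If we stop with $\xi<1/\delta$, then $\Psi\le2l/\delta=o(\Psi_0)$. If we stop with $b<\delta l$, then $\Psi\le\sqrt\delta\,\Psi_0$. Letting $\delta\to0$ proves the claim. ∎

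### B.2 Covers

Call a family of subsets of $[n]$ a *cover* if every subset of size at most $k+1$ is within Hamming distance $l$ of some member.

A cover with at most $N$ members forces $n$ nontrivial rounds. To see this, assign a hypothesis to each member, and let it predict $+1$ in round $t$ exactly when $t$ belongs to that member. The play is legal up to and including a $(k+1)$-st label $+1$. That label therefore never occurs, and all $n$ rounds form a legal play.

For $n\le2l+1$, the family $\{\emptyset,[n]\}$ is a cover. Hence
$$A^*(N,l,r)\ge l+1-r\qquad(N\ge2).\tag{8}$$

**Lemma 5.** *Let $0\le j<K$ and $K+j\le n$. There is a family of at most $1+(j+1)K\ln n\cdot\binom nK/\binom nj$ subsets of $[n]$ such that every $K$-subset is within distance $j$ of a member.*

*Proof.* For a fixed $i$-set $E$ and a uniformly random $j$-set $J$, the variable $|E\cap J|$ is hypergeometric. It has a mode at
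$$\mu(i)=\Big\lfloor\frac{(i+1)(j+1)}{n+2}\Big\rfloor,$$
and this value has probability at least $1/(j+1)$.

The map $b\mapsto\mu(K-j+2b)$ is nondecreasing from $\{0,\dots,j\}$ to itself, so it has a fixed point $b$. Take $i=K-j+2b$. If $|E\cap J|=b$, then $|E\triangle J|=K$. Thus each $i$-set is at distance $j$ from at least $\binom nj/(j+1)$ sets of size $K$.

By symmetry, a random $i$-set is within distance $j$ of a given $K$-set with probability at least $p=\binom nj/\big((j+1)\binom nK\big)$. After $\lfloor K\ln n/p\rfloor+1$ independent draws, the expected number of uncovered $K$-sets is below $1$. ∎

**Lemma 6.** *If $r\to\infty$, $r/l\to0$ and $\Lambda=(N/l)^{1/(r+1)}\to\Lambda_\infty\in(1,\infty)$, then $A^*\ge(1-o(1))\Lambda l$.*

*Proof.* Fix $\lambda\in(1,\Lambda_\infty)$, and put
$$K=\lfloor\min(r^2,\sqrt{rl})\rfloor,\qquad n_0=\lfloor(1+\lambda)K\rfloor,\qquad j=K-r-1.$$
Then $r=o(K)$, $K=o(l)$ and $\ln K=o(r)$. Since $\binom{n_0}K/\binom{n_0}j\le\big(\frac{n_0-j}{j+1}\big)^{r+1}$, Lemma 5 gives a family of at most $(\lambda+o(1))^{r+1}$ subsets of $[n_0]$.

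Place a copy of this family on each of $B=\lfloor l/K\rfloor$ disjoint blocks of length $n_0$, and add the empty set. Eventually there are at most $l\Lambda^{r+1}=N$ sets in total.

These sets form a cover. The empty set handles every $P$ with $|P|\le l$. If $l<|P|\le k+1$, some block contains a $K$-subset $P'$ of $P$. The member $E$ that covers $P'$ satisfies
$$|E\triangle P|\le(K-r-1)+(|P|-K)\le l.$$
Hence $A^*\ge Bn_0-k=(\lambda-o(1))l$. Now let $\lambda\to\Lambda_\infty$. ∎

### B.3 Proof of Theorem 2

By Theorem 1 with $n=l+r+1$ and by (5), Algorithm 1 abstains at most $(1+o(1))F_r(N,l)$ times. It remains to match $F_r(N,l)$ with the lower bounds.

*Case 1.* Let $\Lambda=(N/l)^{1/(r+1)}$, which is eventually at least $1$. By passing to subsequences, we may assume that $r$ is constant or tends to infinity, and that $\Lambda$ converges in $[1,\infty]$.

If $r$ is constant, then $\Lambda\to\infty$. For $r=0$ we have $F_0(N,l)=(1+o(1))N$. For $r\ge1$, the choice $\lambda=(rN/l)^{1/(r+1)}$ gives $F_r(N,l)\le(1+o(1))C_r\Lambda l$. Lemma 4 matches both bounds.

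If $r\to\infty$, then $C_r\to1$. For each fixed $\eta>0$, the choice $\lambda=(1+\eta)\Lambda$ gives
$$F_r(N,l)\le\Lambda l\big(1+\eta+(1+\eta)^{1-r}/\eta\big).$$
So $F_r(N,l)\le(1+o(1))\Lambda l$. The matching lower bound is (8) if $\Lambda\to1$, Lemma 4 if $\Lambda\to\infty$, and Lemma 6 otherwise.

*Case 2.* Fix $\eta\in(0,1)$ and take $\lambda=1+\eta$. Since $(1+\eta)^r\ge\eta(r+1)$,
$$F_r(N,l)\le(1+\eta)l+\frac{2N}{\eta^2(r+1)}=(1+\eta+o(1))\,l.$$
As $\eta$ is arbitrary, this matches (8). ∎

### B.4 Proof of Theorem 3

Fix $\eta\in(0,\frac12)$. It suffices to show that eventually, whenever $T_0\ge\eta k$, there is a cover of $[n]$ with at most $N$ members, where $n=\lfloor(1-2\eta)T_0\rfloor$. If $n\le2l$, two sets suffice. Assume $n>2l$, so that $\binom n{\le l}\le(l+1)\binom nl$.

Take $\emptyset$, $[n]$, and the families of Lemma 5 with $j=l$ for all $K$ with $l<K\le\min(k+1,n-l)$. Together they form a cover. We have $T_0\le2N(l+1)^2$, because $\binom z{l+1}>N\binom z{\le l}$ for $z\ge2N(l+1)^2$. The cover therefore has at most $(k\ln N)^{O(1)}R(n)$ members.

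To bound $R(n)$, let $\mathrm{Ent}$ be the binary entropy in nats, and put $V(z,j)=z\,\mathrm{Ent}(\min(j/z,\frac12))$. The standard entropy estimates give $\ln\binom z{\le j}=V(z,j)+O(\ln k)$ for $j\le k+1$. Also $\partial_zV=-\ln(1-\min(j/z,\frac12))$. Thus, for $z>2l$,
$$\partial_z\big[V(z,k+1)-V(z,l)\big]\ \ge\ \min\Big\{\frac{r+1}z,\ \frac12-\frac lz\Big\}\ \ge\ 0.$$
Since $2l<(1-2\eta)T_0$, this derivative is at least $\min(r/T_0,\eta/2)$ on $[(1-\eta)T_0,T_0]$. Its integral over $[n,T_0]$ is therefore at least $\min(\eta r,\eta^2T_0/2)\ge\eta^3r/2$.

Finally, $R(T_0)\le N$ by the minimality of $T_0$. So the cover has at most $(k\ln N)^{O(1)}e^{-\eta^3r/2}N$ members. This is eventually at most $N$, because $r/\ln(k\ln N)\to\infty$. ∎
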